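# Which linearly coupled systems of monotone variational inequalities can be solved?

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider monotone operators $F_1,\dots,F_m$ on closed convex subsets $D_1,\dots,D_m$ of a real Hilbert space, a real $m\times m$ matrix $M$, and the problem of finding $u_i\in D_i$ with

$$\Big\langle F_iu_i+\sum_jM_{ij}u_j,\;x-u_i\Big\rangle\ge0,\qquad x\in D_i,\quad i=1,\dots,m.$$

We determine for which $M$ deterministic methods can solve this system from values of the $F_i$. For operators with a fixed, sufficiently large Lipschitz bound on subsets of the unit ball, the dimension-free cost of reaching residual $\varepsilon$ is $O(\log(1/\varepsilon))$, of exact order $1/\varepsilon$, or infinite for small $\varepsilon$. The last case occurs exactly when an irreducible block of $M$ is not diagonally semistable, and the cost is then exponential in the dimension. For gradients of convex functions, exactly one further type of block has polynomial cost. For irreducible $M$ in infinite dimension, either the mixed projection method converges strongly on all solvable Lipschitz instances, or no deterministic method converges on all of them, even weakly. The same impossibility holds for the monotone equation $u+K_1F_1u+K_2F_2u=0$.

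**Keywords** System of variational inequalities · Mixed projection method · Hammerstein equation · Diagonal stability · Oracle complexity

**Mathematics Subject Classification** 47J20 · 47H05 · 47H30 · 90C60

## 1 Introduction and preliminaries

Throughout, $H$ is a real Hilbert space. For a closed convex set $D$, we write $P_D$ for the metric projection and $N_D$ for the normal cone. Chidume and Zegeye [12] solved the monotone Hammerstein equation $u+KFu=0$ by passing to the operator $[u,v]\mapsto[Fu-v,Kv+u]$. Zeng and Yao [26] added constraints and obtained the system

$$\begin{cases}\langle Fu-v,x-u\rangle\ge0,&x\in D(F),\\ \langle Kv+u,y-v\rangle\ge0,&y\in D(K).\end{cases}\tag{1.1}$$

Their convergence theorems for monotone $F$ and $K$ rely on the cancellation of the two coupling terms. We ask whether such a cancellation is necessary, and which other couplings can be handled by any method.

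Fix $M\in\mathbb R^{m\times m}$, acting on $H^m$ by $(Mu)_i=\sum_jM_{ij}u_j$. An *instance* consists of nonempty closed convex sets $D_i\subseteq H$ and monotone maps $F_i:D_i\to H$. Put $D=\prod_iD_i$ and $(Tu)_i=F_iu_i+(Mu)_i$. The problem is to find $u\in D$ with

$$\langle (Tu)_i,x-u_i\rangle\ge0,\qquad x\in D_i,\quad i=1,\dots,m.\tag{1.2}$$

Its solution set is $\Omega$, and its *residual* is $\operatorname{res}(u)=\operatorname{dist}(0,Tu+N_D(u))$. An operator is *potential* if it is a restriction of the gradient of a $C^1$ function. If the $F_i$ are potential and $M_{ii}\ge0$, then (1.2) describes the Nash equilibria of a convex game with bilinear interactions.

The mixed projection method of [26] makes sense for every $M$. Given $z_0,w\in D$, it reads

$$z_{n+1}=(1-\alpha_n)z_n+\alpha_nP_D\big(z_n-\lambda_n(Tz_n+\theta_n(z_n-w))\big).\tag{1.3}$$

**Definition 1.1**

(i) $M$ is *diagonally stable* (*semistable*) if $EM+M^{\mathsf T}E$ is positive definite (semidefinite) for some diagonal matrix $E$ with positive diagonal entries $E_i$.

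(ii) $M$ is of *saddle type* if, for some nonsingular real diagonal $E$, the matrix $EM$ is symmetric and its principal submatrix on $\{i:E_i>0\}$ is positive semidefinite. This index set may be empty.

(iii) Draw an arc $i\to j$ when $i\ne j$ and $M_{ij}\ne0$. The *blocks* of $M$ are its principal submatrices on the strongly connected components. $M$ is *irreducible* if it has one block.

**Definition 1.2** A *method* is deterministic, knows $M$, $H$ and $D$, and may perform arbitrary computations. In one *evaluation* it chooses $u\in D$ and receives all the $F_iu_i$. Its choices and outputs are functions of the earlier answers. When convergence is discussed, it outputs a point after every evaluation.

An instance is *$L$-normalized* if $H$ is finite dimensional, each $D_i$ contains $0$ and lies in the unit ball, and each $F_i$ is $L$-Lipschitz with $\|F_i0\|\le L$. Such instances have solutions by Brouwer's theorem. Let $Q_M(L,\varepsilon)\le\infty$ be the least $n$ such that, for every $H$ and $D$, some method reaches residual at most $\varepsilon$ within $n$ evaluations on all $L$-normalized instances. Define $Q_M^\nabla(L,\varepsilon)$ likewise for potential operators.

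Theorems 2.1 and 2.2 classify all matrices by the growth of $Q_M$ and $Q_M^\nabla$. Theorem 2.3 shows that, for irreducible $M$ and infinite-dimensional $H$, method (1.3) converges on all solvable Lipschitz instances if any method does. Explicit iterations for monotone equations $u+\sum_iK_iF_iu=0$ were proposed in [11]. Corollary 2.1 shows that, already for two terms, monotonicity and unique solvability cannot guarantee convergence in infinite dimension.

The sufficiency of diagonal weights is classical in games [23] and in interconnected systems [1,19]. Optimal methods for skew couplings appear in [10,16]. The closest converses known to us are the necessity of scalings for robust stability [25] and the hardness of games that mix zero-sum and coordination interactions [8]. Our contribution is a converse for each individual matrix $M$, valid against all methods. We obtain it by placing the sets $D_i$ in suitably tilted subspaces, so that the system simulates a hard problem.

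We shall use three known results.

**Theorem B** [6] Let $T$ be continuous and monotone on a closed convex set $D$ in a Hilbert space, and let its variational inequality have solution set $\Omega\ne\emptyset$. For $\theta>0$, the inequality for $T+\theta(\cdot-w)$ has a unique solution. This solution converges strongly to $P_\Omega w$ as $\theta\to0$.

**Theorem COZ** [9,15] For a monotone $L$-Lipschitz operator on a compact convex subset $D$ of a Euclidean space, residual $\varepsilon$ can be reached in $O(1+L\operatorname{diam}D/\varepsilon)$ evaluations, with an absolute implied constant.

**Theorem FP** [13] A real square matrix $Z$ is a *P-matrix*, that is, all its principal minors are positive, if and only if $\max_\alpha t_\alpha(Zt)_\alpha>0$ for every $t\ne0$.

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $M$ and, in upper bounds, on $L$. Balls are closed, and are centered at $0$ unless stated otherwise.

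**Definition 1.3** A *scheme* for $M$ consists of a finite set $V$, split into *active* variables $U$ and *passive* variables $R$, a *type* $\tau(\alpha)\in\{1,\dots,m\}$ and a unit vector $\xi_\alpha\in\mathbb R^r$ for each $\alpha\in V$, and a nonnegative diagonal matrix $\Sigma$ indexed by $R$. Distinct variables of the same type must have orthogonal vectors. With

$$A_{\alpha\beta}=M_{\tau(\alpha)\tau(\beta)}\langle\xi_\alpha,\xi_\beta\rangle,$$

the matrix $Z=A_{RR}+\Sigma$ must be a P-matrix. The set $R$ may be empty. The scheme *realizes*

$$B=A_{UU}-A_{UR}Z^{-1}A_{RU}.$$

A *reduced problem* is the variational inequality for $\Phi+B$ on $\prod_{\alpha\in U}C_\alpha$. Here the $C_\alpha$ are closed convex sets containing $0$ in a Hilbert space $X$, and $\Phi$ is a monotone map whose component $\Phi_\alpha$ depends only on the variables of type $\tau(\alpha)$.

**Lemma 1.1** A reduced problem gives an instance of (1.2) in $H=\mathbb R^r\otimes X$ and a bounded linear map $u\mapsto x_U$ with the following properties. The map and the sets $D_i$ do not depend on $\Phi$, and one evaluation costs one evaluation of $\Phi$. Moreover,
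$$\operatorname{Lip}F_i\le\max\{\operatorname{Lip}\Phi,\|\Sigma\|\},\qquad\|F_i0\|\le\|\Phi0\|,$$
and the $F_i$ are potential if $\Phi$ is.

(i) If every $C_\alpha=X$, the $D_i$ can be taken to be subspaces, and $u\mapsto x_U$ is a bijection between the solution sets.

(ii) If every $C_\alpha$ lies in the ball of radius $\rho\ge1$, the $D_i$ can be taken in the unit ball. For $\eta\le1$, the inequality $\operatorname{res}(u)\le\eta/(K\rho)$ then implies that $x_U$ has residual at most $\eta$. The constant $K$ depends only on $M$, $|V|$ and $Z$.

*Proof* For $\alpha\in R$, put $\Phi_\alpha x=\Sigma_{\alpha\alpha}x_\alpha$. Let $C_\alpha$ be $X$ in case (i), and a ball to be chosen in case (ii). Define

$$(\iota x)_i=\sum_{\tau(\alpha)=i}\xi_\alpha\otimes x_\alpha,\qquad D=\iota\Big(\prod_{\alpha\in V}C_\alpha\Big),\qquad F_i\big((\iota x)_i\big)=(\iota\Phi x)_i.$$

Unused types have $D_i=\{0\}$. The map $\iota$ is an isometry and $\iota^*M\iota=A$. Hence (1.2) is the variational inequality for $\Phi+A$, with the same residual, and the $F_i$ have the stated properties. In case (i), the passive equations say $x_R=-Z^{-1}A_{RU}x_U$, which gives the bijection.

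In case (ii), take a residual vector $g$ with $\|g\|\le1$. Normal vectors to balls are radial, so

$$g_R=(Z+\Lambda)x_R+A_{RU}x_U$$

for a diagonal $\Lambda\ge0$ that vanishes at inactive constraints. Theorem FP and compactness give $\max_\alpha t_\alpha(Zt)_\alpha\ge c_Z\|t\|^2$ for some $c_Z>0$. The same inequality holds for $Z+\Lambda$, so $\|(Z+\Lambda)^{-1}\|\le1/c_Z$. Thus $\|x_R\|\le K_0\rho$, where $K_0=(1+\|M\|)/c_Z$.

Give the passive balls radius $2K_0\rho$. Then $\Lambda=0$, and $g_U-A_{UR}Z^{-1}g_R$ is a residual vector of the reduced problem. Finally, the $D_i$ lie in a ball of radius $\rho'=K_1\rho\ge1$. Replace them by $D_i/\rho'$, and replace $F_i$ by $F_i(\rho'\,\cdot)/\rho'$. This preserves Lipschitz constants and divides residuals by $\rho'$. □

The next lemma builds on the characterizations of diagonal stability in [3,17].

**Lemma 1.2** Let $J\subseteq\{1,\dots,m\}$ be nonempty.

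(i) If $\sigma\ge0$ and $M_{JJ}+\sigma I$ is not diagonally stable, then some scheme realizes a number $s\le-\sigma$. It has one active variable and $\Sigma=\sigma I$, and its variables have distinct types in $J$.

(ii) If $M_{JJ}$ is a block that is not diagonally semistable, then (i) applies with some $\sigma>0$.

*Proof* (i) Put $M'=M_{JJ}+\sigma I$. Let $E$ range over nonnegative diagonal matrices and $Y$ over positive semidefinite matrices, both of trace one. The hypothesis gives $\max_E\min_Y\operatorname{tr}(EM'Y)\le0$. By the minimax theorem, some $Y$ satisfies $(M'Y)_{jj}\le0$ for all $j$.

Write $Y_{jk}=t_jt_k\langle\xi_j,\xi_k\rangle$ with unit vectors $\xi_j$, and put $A_{jk}=M_{jk}\langle\xi_j,\xi_k\rangle$. Then $t\ne0$ and $t_j((A+\sigma I)t)_j\le0$ for all $j$. By Theorem FP there is a minimal nonempty $V\subseteq J$ with $\det(A_{VV}+\sigma I)\le0$. Make one element of $V$ active. By minimality, $Z=A_{RR}+\sigma I$ is a P-matrix, and

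$$s+\sigma=\det(A_{VV}+\sigma I)/\det Z\le0.$$

(ii) Suppose $M_{JJ}+\sigma I$ is diagonally stable for all $\sigma>0$. A limit of normalized weights is a nonzero diagonal $E\ge0$ with $EM_{JJ}+M_{JJ}^{\mathsf T}E$ positive semidefinite. If $E_k=0$, the $k$th diagonal entry of this matrix vanishes, and hence so does its $k$th column. Thus $E_jM_{jk}=0$ for all $j\in J$. Strong connectivity now forces all $E_k>0$, a contradiction. □

A *walk* is a sequence $i_0,\dots,i_k$ with $k\ge1$ and distinct consecutive terms. Its forward and backward weights are $\omega=\prod_lM_{i_{l-1}i_l}$ and $\omega'=\prod_lM_{i_li_{l-1}}$.

**Lemma 1.3** Suppose two schemes from Lemma 1.2 realize numbers at most $-\sigma<0$, with active types $i$ and $j$, possibly equal. Fix a walk from $i$ to $j$. There is $c_0\ne0$, of either prescribed sign, such that for all small $\kappa>0$ some scheme with two active variables, of types $i$ and $j$, realizes a matrix satisfying

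$$B_{11},B_{22}\le-\sigma/2,\qquad B_{12}=c_0\kappa\omega,\qquad B_{21}=c_0\kappa\omega'.$$

Its data $V$, $\Sigma$ and $Z$ do not depend on $\kappa$.

*Proof* Place the two schemes in orthogonal spaces, and take orthonormal vectors $e_1,\dots,e_k$ orthogonal to both. Replace the active vectors $\xi,\xi'$ by

$$\sqrt{1-\kappa}\,\xi+\sqrt\kappa\,e_1,\qquad\sqrt{1-\kappa}\,\xi'\pm\sqrt\kappa\,e_k.$$

For $1\le l<k$, add a passive variable of type $i_l$ with vector $(e_l+e_{l+1})/\sqrt2$. Variables of equal type are still orthogonal.

Choose the new entries of $\Sigma$ so large that the tridiagonal matrix $Z_0$ of the new variables is a P-matrix. Then $Z$ is the direct sum of $Z_0$ and the two original passive matrices. As $\kappa\to0$, the diagonal entries of $B$ tend to the two numbers realized originally.

The upper and lower corner entries of $Z_0^{-1}$ are the products of the superdiagonal and subdiagonal entries of $Z_0$, respectively, times a common nonzero factor. This gives the formulas for $B_{12}$ and $B_{21}$. For $k=1$ they are immediate. The choice of $\pm$ determines the sign of $c_0$. □

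We now construct the problems to be simulated. Fix a smooth nondecreasing function $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Call $x$ an *approximate fixed point* of $\Psi$ if $\|x-\Psi x\|\le1/40$. The first construction is a smooth version of the path constructions in [14,18,24].

**Lemma 1.4** For large $d$ there is a family $\mathcal P_d$ of smooth maps $\Psi:\mathbb R^d\to\mathbb R^d$ such that:

(i) $\|\Psi\|\le1$, $\Psi$ vanishes outside the ball of radius $2$, and its first two derivatives are bounded by an absolute constant;

(ii) finding an approximate fixed point for every $\Psi\in\mathcal P_d$ requires more than $e^{cd}$ queries, even if a query at $x$ returns both $\Psi x$ and $\Psi'(x)$.

*Proof* Step 1. *Construction.* Let $v_1,\dots,v_N$ be unit vectors with

$$|\langle v_k,v_l\rangle|\le1/100\qquad(k\ne l).\tag{1.4}$$

Put $v_k=0$ for $k\le0$ and $v_k=v_N$ for $k>N$. Define a smooth curve by

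$$\gamma(k+s)=(1-\phi(s))v_k+\phi(s)v_{k+1},\qquad k\in\mathbb Z,\ 0\le s\le1.$$

For $s\ge1$ we have $0.49\le\|\gamma(s)\|^2\le1$. Taking the inner product with $\gamma(s)$ gives

$$\|\gamma(s)-\chi\gamma(s')\|\ge2/5\qquad(0\le s'\le s-2,\ s\le N,\ 0\le\chi\le1).\tag{1.5}$$

Hence $I(x)=\{s\in[0,N]:\|x-\gamma(s)\|<1/10\}$ has diameter at most $2$. Set

$$a(x,s)=C_0\,\phi(2-400\|x-\gamma(s)\|^2),\qquad W(x)=\int_0^Na(x,s)\,ds.$$

Choose the absolute constant $C_0$ so that $W\ge3$ within distance $1/40$ of the curve. Where $W(x)>0$, let $t(x)=W(x)^{-1}\int_0^Ns\,a(x,s)\,ds$. Then $|t(x)-s|\le2$ for $s\in I(x)$. Define

$$\Psi x=\phi(W(x)-1)\;\gamma\big(t(x)-4+8\phi(W(x)-2)\big),$$

with $\Psi x=0$ where $W(x)\le1$.

At each point, only parameters in an interval of length $2$ contribute to the integrals. Subtracting an endpoint of this interval from $s$ shows that $t$ has bounded first and second derivatives on $\{W\ge1\}$. The same bounds hold for $W$ and $\gamma$, and (i) follows.

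Step 2. *Every approximate fixed point $x$ is within $1/40$ of $v_N$.* Suppose $W(x)<2$. Then $\Psi x\ne0$, since otherwise $x$ is within $1/40$ of $\gamma(0)$. So $\Psi x=\chi\gamma(t(x)-4)$ with $t(x)>4$. Applying (1.5) to any $s\in I(x)$ gives $\|x-\Psi x\|\ge3/10$, a contradiction.

Therefore $W(x)\ge2$ and $\Psi x$ lies on the curve. It follows that $W(x)\ge3$ and $\Psi x=\gamma(t(x)+4)$. The number $\min\{t(x)+4,N\}$ belongs to $I(x)$, so it must equal $N$.

Step 3. *The query bound.* Put $n=\lfloor e^{cd}\rfloor$ and $N=5n+5$. Let $\mathcal P_d$ consist of the maps built from vectors in $\{\pm d^{-1/2}\}^d$ satisfying (1.4). Consider a method with queries $x_0,\dots,x_{n-1}$ and output $x_n$.

Draw the $v_k$ independently and uniformly, and answer $x_j$ using the map built from $v_1,\dots,v_{5j+5}$ alone. Then $x_j$ depends only on $v_1,\dots,v_{5j}$. By Hoeffding's inequality, with probability at least $1-4N^2e^{-d/20000}$ we have both (1.4) and

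$$|\langle x_j,v_k\rangle|\le\|x_j\|/100\qquad(0\le j\le n,\ 5j<k\le N).$$

This probability is positive for small $c$ and large $d$.

On this event, $\|x_j-\gamma(s)\|>1/2$ for $s\ge5j+1$. Near $x_j$, the full map therefore uses the curve only up to parameter $5j+5$, so every answer was correct for the full map. But $\|x_n-v_N\|>1/2$, and the method fails by Step 2. □

The next lemma transfers this bound to indefinite critical point problems. The device of replicating variables with a grid of quadratic terms is due to Bernasconi and Castiglioni [4]; see [5] for query bounds in min–max optimization. We prove the unconstrained form that we need.

**Lemma 1.5** For large $d$ there are a Euclidean space $X$, a symmetric operator $S$ with $S^2=I$, a number $1\le\Lambda\le d^C$, and a family of smooth functions $h$ on $X$ with $\|\nabla h\|\le\Lambda$ and $\operatorname{Lip}\nabla h\le\Lambda$, such that finding $z$ with

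$$\|Sz+\nabla h(z)\|\le1/100\tag{1.6}$$

requires at least $e^{cd}$ evaluations of $\nabla h$ in the worst case.

*Proof* Let $k=80d$ and $n=d^5$. Let $q=(j,l)$ range over $1\le j\le d$, $0\le l<k$, and let $\nu$ range over the integers with $|\nu|\le n$. A point of $X$ consists of vectors $x_{q\nu},p_{q\nu}\in\mathbb R^d$, and $S$ exchanges $x_{q\nu}$ with $p_{q\nu}$.

Take $\Psi\in\mathcal P_d$ and an absolute constant $\rho_0\ge1+2\sup\|\Psi'\|$. Put

$$\pi(p)=\phi(2-\|p\|^2)p,\qquad\psi(p)=\tfrac12\phi(2-\|p\|^2/\rho_0^2)\|p\|^2.$$

Define successively

$$t_q=\sum_\nu\psi(p_{q\nu}),\quad b_q=\phi(4t_q-1),\quad y_j=-1+\frac2k\sum_lb_{jl},\quad s_{jl}=\phi\Big(\frac k2(1+\Psi_j(y))-l\Big),$$

$$h=\sum_{q,\nu}\Big(\frac{\nu}{100}\psi(p_{q\nu})-s_q\langle\Psi x_{q\nu},\pi(p_{q\nu})\rangle\Big).$$

The first two derivatives of $h$ are polynomially bounded in $d$, and $\nabla h$ can be computed from polynomially many queries to $\Psi$. By Lemma 1.4, it suffices to show that (1.6) makes $y$ or some $x_{q\nu}$ an approximate fixed point, since all these points can be tested. Assume that no $x_{q\nu}$ is one.

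Write $x=x_{q\nu}$ and $p=p_{q\nu}$. The corresponding components of $Sz+\nabla h(z)$ are

$$p-s_q\Psi'(x)^{\mathsf T}\pi(p),\qquad x-s_q\pi'(p)^{\mathsf T}\Psi x+\Big(\Delta_q+\frac\nu{100}\Big)\nabla\psi(p),\tag{1.7}$$

where

$$\Delta_q=-\sum_{q',\nu'}\frac{\partial s_{q'}}{\partial t_q}\langle\Psi x_{q'\nu'},\pi(p_{q'\nu'})\rangle,\qquad\Big|\frac{\partial s_{q'}}{\partial t_q}\Big|\le C.$$

The first component gives $\|p\|\le\rho_0$, so $\psi(p)=\|p\|^2/2$ and $\nabla\psi(p)=p$. If $\|x\|>2$, the first component is $p$ itself. If $\|x\|\le2$, the second gives

$$\|p\|\le C/\max\{1,|\Delta_q+\nu/100|\}.$$

Hence $\sum_\nu\|p_{q\nu}\|^2\le C$ for every $q$. By the Cauchy–Schwarz inequality, $|\Delta_q|\le Cd^2\sqrt n\le n/100$.

If $s_q=0$, the first components in (1.7) give $t_q<1/4$, so $b_q=0$. If $s_q=1$, choose $\nu$ with $|\Delta_q+\nu/100|\le1/100$. Were $\|p_{q\nu}\|\le1$, the second component would give $\|x_{q\nu}-\Psi x_{q\nu}\|\le1/50$, contrary to our assumption. Thus $t_q\ge1/2$ and $b_q=1$.

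We have shown that $b_q=s_q$ whenever $s_q\in\{0,1\}$. Therefore $\sum_lb_{jl}$ lies between the floor and the ceiling of $k(1+\Psi_j(y))/2$. It follows that $\|y-\Psi y\|\le2\sqrt d/k\le1/40$. □

**Lemma 1.6** Let $X$ be an infinite-dimensional Hilbert space. For every method that evaluates gradients on $X$, there is a $C^1$ function $h$ with exactly one critical point, such that the outputs do not converge weakly to that point. Moreover, $\operatorname{Lip}\nabla h$ is bounded by an absolute constant.

*Proof* Step 1. *Critical points and branches of a tree.* Take orthonormal vectors $e,e_1,e_2,\dots$. For a sequence $a=(a_1,\dots,a_k)$ of positive integers, let $B_a$ be the ball with center $c_a=\sum_{j\le k}8^{-j}e_{a_j}$ and radius $r_k=8^{-k}/2$. Balls of the same level are uniformly separated. The balls of the children of $a$ lie in the ball of radius $r_k/2$ about $c_a$.

For a tree $\mathcal T$ of such nonempty sequences, put

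$$h_a(x)=7\cdot8^{-k}\langle e,x-c_a\rangle\,\phi(2-2\|x-c_a\|/r_k),\qquad h=\langle e,\cdot\rangle-\sum_{a\in\mathcal T}h_a.$$

The gradient of $h_a$ vanishes outside $B_a$ and has norm at most $C8^{-k}$. Its Hessian is bounded by $C$ and is supported in the shell $r_k/2\le\|x-c_a\|\le r_k$. These shells are disjoint. Summing level by level shows that $h$ is $C^1$ with a $C$-Lipschitz gradient.

Since $\phi'\ge0$, we have $\langle\nabla h_a,e\rangle\le7\cdot8^{-k}$. On the inner ball, $\nabla h_a=7\cdot8^{-k}e$. As $\sum_{k\ge1}7\cdot8^{-k}=1$, the critical points of $h$ are exactly the points $\sum_j8^{-j}e_{a_j}$ given by the infinite branches of $\mathcal T$.

Step 2. *Choice of the tree.* Answer each query using a current finite tree. Add a node only if its ball contains no earlier query. Such a child is always available, and adding it preserves all earlier answers.

Begin with a main branch consisting of the node $(1)$, and proceed in phases. In each phase, add one node to the main branch and start a new branch with $a_1\ne1$. Extend the new branch after every query. End the phase at the first new output $x$ with $\langle x,e_1\rangle<1/16$.

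If some phase never ends, its new branch is the only infinite branch of the limiting tree. The critical point has $e_1$-coordinate at most $1/56$, while all late outputs have coordinate at least $1/16$. If every phase ends, the main branch is the only infinite branch. The critical point then has coordinate at least $1/8$, while infinitely many outputs have coordinate below $1/16$. Weak convergence fails in both cases. □

## 2 Main results

For positive weights $E_i$, put $\langle u,v\rangle_E=\sum_iE_i\langle u_i,v_i\rangle$. Since $D$ is a product, passing to this inner product changes neither $P_D$ nor $N_D$. If $E$ certifies that $M$ is diagonally semistable (stable), then $T$ is monotone (strongly monotone) in this inner product.

**Theorem 2.1** For every $M$ there are $L_0,\varepsilon_0>0$ such that the following hold for $L\ge L_0$ and $0<\varepsilon\le\varepsilon_0$.

(i) If $M$ is diagonally stable, then $Q_M(L,\varepsilon)\le C\log(1/\varepsilon)$.

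(ii) If $M$ is not diagonally stable but all its blocks are diagonally semistable, then $c/\varepsilon\le Q_M(L,\varepsilon)\le C/\varepsilon$.

(iii) If some block is not diagonally semistable, then $Q_M(L,\varepsilon)=\infty$. In every sufficiently large dimension, at least $e^{c\dim H}$ evaluations are needed. This holds even if all the $F_i$ are strongly monotone and all but one are known multiples of the identity.

*Proof* Step 1. *The upper bounds.* In case (i), the map $u\mapsto u^+=P_D(u-\lambda Tu)$ is a contraction in the weighted norm for a suitable fixed $\lambda>0$. Since $\operatorname{res}(u^+)\le C\|u^+-u\|$, iterating it proves the bound.

In case (ii), order the blocks so that the inequalities of each block involve only its own variables and those of earlier blocks. Solve the blocks in this order by Theorem COZ, each in its own weighted inner product. Variables already computed contribute bounded constant terms, and later choices do not affect earlier residuals.

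Step 2. *The lower bound in (ii).* Lemma 1.2 with $\sigma=0$ realizes a number $s\le0$. Taking $\Phi=-sI+G$ in Lemma 1.1 simulates the variational inequality for any monotone $G$ on the unit ball.

We use a standard resisting oracle; compare [20,22]. For orthonormal $e_0,\dots,e_n\in\mathbb R^{2n+2}$, write $x_k=\langle x,e_k\rangle$ and $\delta=(n+1)^{-1/2}$, and set

$$Gx=(x_0+x_n-\delta)e_0+\sum_{k=1}^n(x_k-x_{k-1})e_k.$$

This map is monotone and $2$-Lipschitz. It vanishes at $x^*=\frac\delta2\sum_ke_k$, and $\|x^*\|=1/2$.

Let $q_0,\dots,q_{n-1}$ be the queries and $q_n$ the output. Once $q_k$ is announced, choose $e_k$ orthogonal to $q_0,\dots,q_k,e_0,\dots,e_{k-1}$. Then $Gq_k$ depends only on vectors already chosen. The output $x=q_n$ satisfies $\langle Gx,\sum_ke_k\rangle=-\delta$, so $\|Gx\|\ge1/(n+1)$.

A residual vector has the form $g=Gx+\lambda x$, where $\lambda\ge0$, and $\lambda=0$ unless $\|x\|=1$. Monotonicity gives $\lambda/2\le\langle g,x-x^*\rangle\le3\|g\|/2$. Hence $\|g\|\ge1/(4n+4)$, and Lemma 1.1(ii) gives the bound.

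Step 3. *The lower bound in (iii).* Lemma 1.2 now realizes a number $s<0$, with $\Sigma=\sigma I$ and $\sigma>0$. For $\Psi\in\mathcal P_d$, put $G=I-\Psi$ and $\Phi=-sI+\delta G$ on the ball $C_1$ of radius $2$. For a small $\delta>0$ independent of $d$, the map $\Phi$ is strongly monotone. The reduced operator is $\delta G$.

On the boundary of $C_1$ we have $\langle Gx,x\rangle\ge2$. Consequently, for $x\in C_1$,

$$\operatorname{dist}(0,Gx+N_{C_1}(x))\le1/40\quad\Longrightarrow\quad\|x-\Psi x\|\le1/40.\tag{2.1}$$

By Lemmas 1.1(ii) and 1.4, a fixed residual requires more than $e^{cd}$ evaluations in dimension $rd$. Other dimensions are covered by embedding. □

For potential operators the boundary between easy and hard couplings moves, and it can again be found exactly.

**Theorem 2.2** If every block of $M$ is diagonally semistable or of saddle type, then

$$Q_M^\nabla(L,\varepsilon)\le C\varepsilon^{-5}\log(1/\varepsilon)\qquad(L>0,\ 0<\varepsilon\le1/2).$$

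Otherwise there are $L_0,\varepsilon_0,c>0$ such that

$$Q_M^\nabla(L,\varepsilon)\ge\exp(\varepsilon^{-c})\qquad(L\ge L_0,\ 0<\varepsilon\le\varepsilon_0).$$

*Proof* We may assume that $M$ is irreducible. For the upper bound the blocks are solved successively, and for the lower bound the other blocks are given the domains $\{0\}$.

Step 1. *The upper bound.* The semistable case follows from Theorem COZ. For saddle type we use the regularization familiar from nonconvex–concave optimization [21]. Write $F_i=\nabla f_i$, take $E$ from Definition 1.1(ii), and set

$$\mathcal L(u)=\sum_iE_if_i(u_i)+\tfrac12\langle EMu,u\rangle.$$

Then $\nabla\mathcal L=ET$ on $D$. Let $x$ collect the variables with $E_i>0$, and $y$ the others. The function $\mathcal L$ is convex in $x$.

Let $x(y)$ minimize $\mathcal L(x,y)+\frac\varepsilon2\|x\|^2$ over the feasible $x$, with minimum value $v(y)$, and put $g(y)=\nabla_y\mathcal L(x(y),y)$. Strong convexity makes $x(\cdot)$ Lipschitz with constant $C/\varepsilon$. Hence, for some $\ell=C/\varepsilon$, the map $g$ is $\ell$-Lipschitz and

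$$v(y')-v(y)\ge\mathcal L(x(y'),y')-\mathcal L(x(y'),y)\ge\langle g(y),y'-y\rangle-\tfrac\ell2\|y'-y\|^2.$$

The projection method with step $c\varepsilon$ solves the $x$-problem to residual $\varepsilon$ in $O(\varepsilon^{-2}\log(1/\varepsilon))$ evaluations. At the same cost it yields $\hat g$ with $\|\hat g-g(y)\|\le\varepsilon$.

Let $y^+$ be the projection of $y+\hat g/\ell$ onto the feasible set. If $\ell\|y^+-y\|\ge4\varepsilon$, then

$$v(y^+)-v(y)\ge\tfrac\ell2\|y^+-y\|^2-\varepsilon\|y^+-y\|\ge4\varepsilon^2/\ell.$$

The oscillation of $v$ is bounded, so within $O(\varepsilon^{-3})$ steps we reach $\ell\|y^+-y\|<4\varepsilon$. The vector $\hat g-\ell(y^+-y)$ is normal at $y^+$ and is then within $9\varepsilon$ of $g(y^+)$. One more solution of the $x$-problem gives residual at most $C\varepsilon$ in (1.2). Rescaling $\varepsilon$ proves the bound.

From now on, $M$ is neither diagonally semistable nor of saddle type.

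Step 2. *The lower bound when no nonsingular diagonal $E$ makes $EM$ symmetric.* Lemma 1.2 realizes a negative number with some active type $i$. We first show that some closed walk at $i$ has $\omega\ne\omega'$, by the argument of Kolmogorov's cycle criterion.

Suppose not. Every arc lies on a closed walk at $i$ with nonzero forward weight, so its reverse is also an arc. Put $E_i=1$. For $j\ne i$, choose a path of arcs from $i$ to $j$, and let $E_j$ be the ratio of its forward and backward weights. For an arc $j\to k$, follow the path to $j$, then the arc, and then the path to $k$ in reverse. Equality of the two weights gives $E_jM_{jk}=E_kM_{kj}$, a contradiction.

Apply Lemma 1.3 to such a closed walk, with a fixed small $\kappa$. We obtain two active variables $x,y$ of the same type, with

$$B_{11},B_{22}\le-\sigma/2,\qquad|B_{21}|\le\sigma/4,\qquad b:=B_{12}-B_{21}>0.$$

Let $G=I-\Psi$ with $\Psi\in\mathcal P_d$. On $\{\|x\|\le2,\ \|y\|\le4\}$, take $\Phi=\nabla f$, where

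$$f(x,y)=-\tfrac12B_{11}\|x\|^2-\tfrac12B_{22}\|y\|^2-B_{21}\langle x,y\rangle+\tfrac\delta2\|y-Gx\|^2.$$

The first three terms form a $\sigma/4$-strongly convex quadratic. The Hessian of the last term is bounded by $C\delta$ on the domain. Thus $\Phi$ is monotone for a small $\delta>0$ independent of $d$.

The components of $\Phi+B$ are

$$by-\delta G'(x)^{\mathsf T}(y-Gx),\qquad\delta(y-Gx).$$

Since $\|Gx\|\le3$, a residual $\eta<\delta$ forces $\|y\|<4$ and $\|y-Gx\|\le\eta/\delta$. The first component then differs from $bGx$ by at most $C\eta$. For a sufficiently small fixed $\eta$, (2.1) makes $x$ an approximate fixed point. Lemmas 1.1 and 1.4 give $Q_M^\nabla(L,\varepsilon)=\infty$ for large $L$ and small $\varepsilon$.

Step 3. *The lower bound when $EM$ is symmetric for some nonsingular diagonal $E$.* Put $J_\pm=\{i:\pm E_i>0\}$. Neither $E$ nor $-E$ certifies saddle type. Hence each matrix $\pm(EM)_{J_\pm J_\pm}$ has a negative eigenvalue, and so does each $M_{J_\pm J_\pm}$.

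For a small $\sigma>0$, Lemma 1.2(i) therefore realizes negative numbers with active types $i\in J_+$ and $j\in J_-$. A path of arcs from $i$ to $j$ satisfies $E_i\omega=E_j\omega'$, so $\omega\omega'<0$. Lemma 1.3 gives

$$B_{11},B_{22}\le-\sigma/2,\qquad B_{12}=\kappa a,\qquad B_{21}=-\kappa b,$$

with $a,b>0$ independent of $\kappa$.

Take $X,S,\Lambda,h$ from Lemma 1.5, and put

$$g(y)=\tfrac12\langle Sy,y\rangle\,\phi\big(2-\|y\|^2/(2\Lambda)^2\big).$$

Then $\|\nabla g\|\le C\Lambda$ and $\operatorname{Lip}\nabla g\le C$, and $\nabla g(y)=Sy$ for $\|y\|\le2\Lambda$. With $\kappa=c/\Lambda$ for a small $c$, the maps

$$\Phi_1x=-B_{11}x+\kappa a\nabla h(x),\qquad\Phi_2y=-B_{22}y+\kappa b\nabla g(y)$$

are monotone and potential. Their Lipschitz constants and their values at $0$ are bounded independently of $d$. Let both domains be balls of a radius $\rho=C\Lambda$ exceeding $1+\max\{\Lambda,\sup\|\nabla g\|\}$.

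If the reduced residual is at most $\kappa\min\{a,b\}/200$, then

$$\|\nabla h(x)+y+\lambda x\|\le\tfrac1{200},\qquad\|\nabla g(y)-x+\mu y\|\le\tfrac1{200},\tag{2.2}$$

where $\lambda,\mu\ge0$ vanish unless $\|x\|=\rho$ and $\|y\|=\rho$, respectively.

If $\|y\|=\rho$, pairing the first vector with $y$ gives $\lambda\langle x,y\rangle<0$, and hence $\|x\|=\rho$. If $\|x\|=\rho$, pairing the second with $x$ gives $\mu\langle x,y\rangle>0$, and hence $\|y\|=\rho$. The two signs are incompatible, so both points are interior and $\lambda=\mu=0$.

Now (2.2) gives $\|y\|<2\Lambda$ and $\|y-Sx\|\le1/200$. Thus $x$ satisfies (1.6). By Lemmas 1.1(ii) and 1.5, residual $c/\Lambda^2\ge d^{-C}$ in (1.2) requires at least $e^{cd}$ evaluations. Choosing $d$ to be a small power of $1/\varepsilon$ completes the proof. □

We finally return to method (1.3), without boundedness assumptions on the domains. Fix sequences $\alpha_n,\lambda_n,\theta_n\in(0,1]$ such that, with $\beta_n=\alpha_n\lambda_n\theta_n$,

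$$\theta_n\to0,\qquad\lambda_n/\theta_n\to0,\qquad\sum_n\beta_n=\infty,\qquad\theta_{n-1}/\theta_n-1=o(\beta_n).\tag{2.3}$$

These are the parameter conditions of [26, Theorem 2.3]. One choice is $\alpha_n=1$, $\lambda_n=(n+1)^{-1/2}$, $\theta_n=(n+1)^{-1/4}$.

**Theorem 2.3** For irreducible $M$ and infinite-dimensional $H$, the following are equivalent.

(a) $M$ is diagonally semistable.

(b) Method (1.3) converges strongly to a solution whenever $\Omega\ne\emptyset$ and the $F_i$ are continuous, monotone and of at most linear growth.

(c) Some method converges weakly to the solution on every uniquely solvable instance whose operators are Lipschitz, strongly monotone and potential.

*Proof* Step 1. *(a) implies (b).* We apply the iterative regularization argument of [2,7] in the weighted inner product. Let $y_n$ solve the variational inequality for $T+\theta_n(\cdot-w)$. By Theorem B, $y_n$ converges to a point of $\Omega$. Monotonicity gives

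$$\|y_n-y_{n-1}\|\le|\theta_{n-1}/\theta_n-1|\,\|y_{n-1}-w\|=o(\beta_n),$$

$$\langle Tz_n+\theta_n(z_n-w),z_n-y_n\rangle\ge\theta_n\|z_n-y_n\|^2.$$

By nonexpansiveness of $P_D$ and linear growth, there is a constant $K$, depending on the instance, such that

$$\|z_{n+1}-y_n\|^2\le(1-2\beta_n)\|z_n-y_n\|^2+K\alpha_n\lambda_n^2(1+\|z_n-y_n\|^2).$$

Put $a_n=\|z_n-y_{n-1}\|^2$. Then $\|z_n-y_n\|^2\le a_n+o(\beta_n)(1+a_n)$, and $\alpha_n\lambda_n^2=o(\beta_n)$. Hence $a_{n+1}\le(1-\beta_n)a_n+o(\beta_n)$ for large $n$. Since $\sum_n\beta_n=\infty$, we obtain $a_n\to0$. The weights enter only this proof, so the method does not need to know them.

Step 2. *(b) implies (c), and (c) implies (a).* The first implication is immediate. If (a) fails, Lemma 1.2 realizes a number $s<0$, with $\Sigma=\sigma I$ and $\sigma>0$. Identify $H$ with $\mathbb R^r\otimes X$, where $X$ is infinite dimensional.

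Apply Lemma 1.1(i) with $\Phi=-sI+\delta\nabla h$, where $h$ has one critical point and satisfies the Lipschitz bound of Lemma 1.6. For a small fixed $\delta>0$, every $F_i$ is Lipschitz, strongly monotone and potential on $D_i$. The reduced equation is $\nabla h(x)=0$, so the instance has exactly one solution. A method as in (c) would therefore contradict Lemma 1.6. □

The same obstruction occurs without constraints as soon as the Hammerstein equation has two terms.

**Corollary 2.1** Let $H$ be infinite dimensional. There are bounded, self-adjoint, strongly monotone linear operators $K_1,K_2,F_2$ with the following property. For every method using values of $F_1$, there is a Lipschitz, strongly monotone, potential $F_1:H\to H$ such that

$$u+K_1F_1u+K_2F_2u=0\tag{2.4}$$

has exactly one solution, and the outputs do not converge weakly to it.

*Proof* Write $H=\mathbb R^2\otimes X$, and consider the positive definite matrices

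$$A_1=\begin{pmatrix}1&0\\0&9\end{pmatrix},\qquad A_2=\begin{pmatrix}1&\sqrt{57}/10\\ \sqrt{57}/10&1\end{pmatrix}.$$

The symmetric matrix $I+A_1A_2+A_2A_1$ has eigenvalues $0$ and $22$. Let $\xi,\xi'$ be corresponding orthonormal eigenvectors, and write $u=\xi\otimes x+\xi'\otimes y$. Set

$$K_1=F_2=A_1,\qquad K_2=A_2,\qquad F_1u=A_2u+\delta\,\xi\otimes\nabla h(x).$$

For $h$ as in Lemma 1.6 and a small fixed $\delta>0$, the operator $F_1$ has the required properties. Equation (2.4) becomes

$$22\,\xi'\otimes y+\delta(A_1\xi)\otimes\nabla h(x)=0.$$

Since $\langle A_1\xi,\xi\rangle>0$, this is equivalent to $\nabla h(x)=0$ and $y=0$. Lemma 1.6 gives the conclusion. □

**Remark 2.1** System (1.1) falls under Theorem 2.1(ii). Replacing $Fu-v$ by $Fu+v$ moves it to case (iii). The new matrix is of saddle type, with $E=-I$, so its potential instances still have polynomial cost.

For $m\ge3$ and $g>0$, consider the cyclic coupling $(Mu)_1=u_1+gu_m$ and $(Mu)_i=u_i-gu_{i-1}$ for $i>1$. This matrix is normal, and the least real part of its eigenvalues is $1-g\cos(\pi/m)$. Cases (i), (ii) and (iii) thus occur when $g$ is below, equal to and above $\sec(\pi/m)$, respectively. No nonsingular diagonal matrix symmetrizes $M$, so above this value the potential instances are hard too. The secant criterion of stability theory [1] is therefore also an exact computational threshold.

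**Remark 2.2** The hard instances of (1.2) may use domains contained in proper subspaces. The exponent $5$ in Theorem 2.2 has not been optimized. Theorems 2.1 and 2.2 cover every $M$, whereas the equivalence in Theorem 2.3 is asserted only for irreducible $M$.
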